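# Characterising the possibilistic law of large numbers in Banach spaces with vector balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibility functions need no reference measure, which makes them a natural model for epistemic uncertainty about infinite-dimensional objects. Yet the law of large numbers of Hieu et al. (2025), by which the possibility function of an average converges point-wise to the indicator of the convex hull of the modes, is a finite-dimensional result. We study this law in Banach spaces, for possibility functions that vanish at infinity and are bounded away from 1 at any positive distance from their modes. It turns out to be governed by how small a sum of vectors can be made by a choice of signs. We obtain i) for each $q>1$, a necessary and sufficient condition on a closed bounded set for the law to hold for all such functions that have their modes in this set and are flat beyond order $q$ around them, ii) a necessary and sufficient condition on the space for it to hold for all such functions with a compact set of modes and flatness of order $q$, iii) the law itself, with no separate assumption on the space, when the set of modes is compact and the derivative is Lipschitz near each mode, and iv) in the same setting, a uniform approximation of central limit type without log-concavity. Counterexamples in Hilbert space show that both assumptions in iii) are sharp.

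## 1 INTRODUCTION

Many unknown quantities in statistics and Machine Learning are functions, fields or trajectories. Possibility theory is attractive for expressing a lack of knowledge about them, since it replaces integrals by suprema. Its asymptotic theory is therefore needed beyond finite dimension.

The central result of this theory is the law of large numbers (LLN) of Hieu et al. (2025, Theorem 2), which also appears in Houssineau et al. (2019). It applies to a continuous possibility function on $\mathbb R^d$ that vanishes at infinity and is twice continuously differentiable near its modes. It states that the possibility function of the average of $n$ independent copies converges point-wise to the indicator of the convex hull of the modes.

The proof writes a point of the hull as a mixture of at most $d+1$ modes, rounds the weights, and spreads the rounding error over the summands. In infinite dimension, a point of the closed hull may involve infinitely many modes. The rounding error is then unbounded, and it competes with the flatness of the possibility function.

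The purpose of this work is to identify the outcome of this competition. Section 2 sets the notation and Section 3 reviews earlier work. Section 4 contains i) an exact criterion for the LLN on classes of possibility functions with modes in a given set and a given order of flatness $q>1$, ii) the corresponding characterisation of Banach spaces for compact sets of modes, iii) an extension of the theorem of Hieu et al. to Banach spaces, for smooth functions with a compact set of modes, and iv) a central limit theorem (CLT) in the same setting. The main new step is necessity: a failure of vector balancing, on configurations that change with $n$, is converted into one possibility function whose LLN fails at a generic point of the hull.

## 2 POSSIBILITY THEORY IN BANACH SPACES

Throughout, $\mathsf X$ is a real Banach space. For $S\subseteq\mathsf X$, we denote by $d_S$ the distance to $S$, and by $S(n)$ the set of averages of $n$ points of $S$, with repetitions allowed.

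**Averages** A deterministic uncertain variable $\boldsymbol x$ is described by a possibility function $f:\mathsf X\to[0,1]$ with supremum 1. If $\boldsymbol x_1,\boldsymbol x_2,\dots$ are independently described by $f$, then $\boldsymbol s_n=n^{-1}\sum_{i=1}^n\boldsymbol x_i$ is described by

$$f_{\boldsymbol s_n}(y)=\sup\Big\{\prod_{i=1}^n f(x_i):\ \frac1n\sum_{i=1}^n x_i=y\Big\}.$$

We write $V=-\log f$ and $V_n=-\log f_{\boldsymbol s_n}$.

**Expected value** The expected value is the set of modes $M=\mathbb E^*[\boldsymbol x]=\{x:f(x)=1\}$. Its closed convex hull is denoted by $K$, and we set $U_\eta=\{x:d_M(x)\le\eta\}$.

**Definition 1.** The function $f$ *satisfies the LLN* if $f_{\boldsymbol s_n}\to\mathbf 1_K$ point-wise. It satisfies the *uniform LLN* if the convergence is uniform on $K$ and on $\{d_K\ge\delta\}$ for each $\delta>0$.

**Vector balancing** For a non-empty bounded set $S$, and for the space itself, define

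$$\beta_n(S)=\sup_{a_i,a_i'\in S}\ \min_{\xi\in\{\pm1\}^n}\Big\|\sum_{i=1}^n\xi_i(a_i-a_i')\Big\|,\qquad b_n(\mathsf X)=\sup_{\|v_i\|\le1}\ \min_{\xi\in\{\pm1\}^n}\Big\|\sum_{i=1}^n\xi_iv_i\Big\|.$$

Both are non-decreasing in $n$, and $\beta_n(S)\le\operatorname{diam}(S)\,b_n(\mathsf X)$. We also use

$$\varepsilon_n(S)=\sum_{\ell\ge0}\frac{\beta_{2^\ell n}(S)}{2^{\ell+1}n}.$$

Summing a geometric series shows that $\beta_n(S)=O(n^{1-1/q})$ implies $\varepsilon_n(S)=O(n^{-1/q})$. The same holds with $o$ in place of $O$.

In Euclidean $\mathbb R^d$ we have $b_n\le\sqrt d$. Indeed, a vertex of $\{t\in[-1,1]^n:\sum t_iv_i=0\}$ has at most $d$ fractional coordinates. Rounding them independently and without bias gives a mean squared error of at most $d$.

## 3 RELATED WORK

**Fuzzy and idempotent limit theorems** LLNs for sums of fuzzy sets were proved by Fullér (1992) and, in Banach spaces, by Hong and Kim (1996) and Terán (2008). Akian et al. (1998) give an LLN and a CLT in min-plus algebra. To our knowledge, the existing infinite-dimensional statements concern level sets or the credibility of neighbourhoods. Such statements do not determine $f_{\boldsymbol s_n}(y)$ at a given $y\in K$, since $f_{\boldsymbol s_n}$ equals 1 on $M(n)$ and this set approaches $y$ even in our counterexamples.

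**Convexification of averages** Maurey's lemma (Pisier, 1981) bounds the distance from $K$ to $M(n)$ in spaces of non-trivial Rademacher type. Makovoz (1996) improved it for compact sets by grouping nearby points, an idea that we use in Lemma 3. Artstein and Kadets (2025) show that uniform convexification over the unit ball is equivalent to non-trivial type, and Ivanov and Kadets (2026) study the optimality of such dimension-free bounds. The LLN raises a finer question, since it involves one set, one point and a critical rate.

Convex envelopes of sums appear in Aubin and Ekeland (1976). Dey and Xu (2026) use smoothness to make the non-convexity of Minkowski sums vanish in finite dimension.

**Discrepancy** Lemma 2 is the halving argument of Lovász et al. (1986), which Reis and Rothvoss (2022, Theorem 2) used to bound Carathéodory errors by balancing numbers. Our sufficient conditions combine it with the spreading of the error used by Hieu et al. (2025). Our converse uses the partial colouring method of Beck (1981) and a counting argument of the kind used for lower bounds by Makovoz (1996).

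## 4 ASYMPTOTIC ANALYSIS

Each result below uses some of the following assumptions.

- **A.1** The set $M$ is non-empty, closed and bounded, $\sup\{f(x):d_M(x)\ge\eta\}<1$ for every $\eta>0$, and $f(x)\to0$ as $\|x\|\to\infty$.
- **A.2** The set $M$ is compact.
- **A.3** Each mode has a neighbourhood on which $f$ is Fréchet differentiable with a Lipschitz derivative.

On $\mathbb R^d$, all three follow from the hypotheses of Hieu et al. (2025, Theorem 2). All proofs are in the supplementary material.

### 4.1 Law of large numbers

Our first result is a dichotomy that requires neither compactness nor differentiability.

**Theorem 1.** *Let $q>1$ and let $A\subseteq\mathsf X$ be non-empty, closed and bounded. Consider the class of possibility functions verifying A.1, $M\subseteq A$, and*

$$1-f(x)=o\big(d_M(x)^q\big)\quad\text{as }d_M(x)\to0.\tag{1}$$

*(i) If $\beta_n(A)=O(n^{1-1/q})$, then every function in the class satisfies the uniform LLN.*

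*(ii) Otherwise, the class contains a continuous function such that $\liminf_n f_{\boldsymbol s_n}(y)=0$ for all $y$ in a dense $G_\delta$ subset of $K$.*

*If $\beta_n(A)=o(n^{1-1/q})$, then (i) remains true with $O$ in place of $o$ in (1).*

Statement (i) comes from a non-asymptotic bound. For any $y\in K$ and any $r>\varepsilon_n(M)$,

$$1-f_{\boldsymbol s_n}(y)\le n\sup_{x\in U_r}\big(1-f(x)\big).\tag{2}$$

For instance, if $1-f\le L\,d_M^2$ on Euclidean $\mathbb R^d$, then $1-f_{\boldsymbol s_n}\le L\operatorname{diam}(M)^2d/n$ on $K$.

For compact sets of modes, the criterion becomes a property of the space. Flatness is then needed only at the extreme points of $K$, and with no uniformity.

**Theorem 2.** *For any $q>1$, the following are equivalent:*

*(i) $b_n(\mathsf X)=O(n^{1-1/q})$.*

*(ii) The LLN holds for every $f$ verifying A.1 and A.2 such that, at each extreme point $a$ of $K$, $1-f(a+h)=O(\|h\|^q)$ as $h\to0$, with a constant that may depend on $a$.*

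*(iii) The LLN holds for $f=\exp(-d_M^q)$, for every non-empty compact $M\subseteq\mathsf X$.*

| Space | Order of $b_n$ | Orders $q$ for which (i)–(iii) hold |
|---|---|---|
| $\mathbb R^d$ | $1$ | $q>1$ |
| $L^p[0,1]$, $2\le p<\infty$ | $n^{1/2}$ | $q\ge2$ |
| $L^p[0,1]$, $1<p<2$ | $n^{1/p}$ | $q\ge p/(p-1)$ |
| $L^1[0,1]$, $C[0,1]$ | $n$ | none |

Table 1: Theorem 2 in classical spaces.

In Table 1, the upper bounds for $L^p$ hold because this space has type $\min(p,2)$. The lower bounds are given by Rademacher functions for $p\ge2$, by disjointly supported functions for $p\le2$, and by isometric copies of $\ell_1^n$ in $C[0,1]$.

The criterion differs from Rademacher type. Talagrand (2004) constructed a space of infratype 2, which therefore satisfies (i) with $q=2$, that is not of type 2.

### 4.2 Smooth possibility functions

The next result contains the LLN of Hieu et al. (2025).

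**Theorem 3.** *On any Banach space, a possibility function verifying A.1–A.3 satisfies the uniform LLN.*

No condition on $\mathsf X$ appears because the existence of such a function forces $b_n(\mathsf X)=O(\sqrt n)$. The fact that smooth bump functions constrain the geometry of a space is classical, see Fabian et al. (1983), and we give a direct proof in Lemma 4. In a space such as $L^1$, no function verifies A.1–A.3, and Theorem 1 is the relevant statement.

The assumptions of Theorem 3 are already sharp in Hilbert space.

**Proposition 1.** *Let $\mathsf X=\ell_2$.*

*(i) Every closed, bounded, non-compact set contains the modes of a possibility function that verifies A.1 and A.3 but not the LLN.*

*(ii) Let $\sigma:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing, with $\sigma(0)=0$ and $\sigma(t)/t\to\infty$ as $t\to0$. There is a possibility function that verifies A.1 and A.2 but not the LLN, for which $V$ is Fréchet differentiable and $\|V'(x)-V'(x')\|\le C\sigma(\|x-x'\|)$ for all $x,x'$.*

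In particular, the Lipschitz condition in A.3 cannot be replaced by a Hölder condition of any exponent below 1.

### 4.3 Central limit theorem

We now describe the transition from 1 to 0 near $K$. Let $\hat f=e^{-W}$ be the smallest log-concave function above $f\mathbf 1_{U_1}$, that is,

$$W(y)=\inf\Big\{\int V\,\mathrm d\mu:\ \mu\text{ a finitely supported probability on }U_1\text{ with mean }y\Big\},$$

with $\inf\emptyset=\infty$.

**Theorem 4.** *Assume A.1 and A.2. Suppose that, for some $q>1$ and $\delta,L>0$, we have $b_n(\mathsf X)=O(n^{1-1/q})$ and*

$$V(x+h)^{1/q}\le V(x)^{1/q}+L\|h\|\quad\text{for all }x\in U_\delta,\ \|h\|\le\delta.\tag{3}$$

*Then*

$$\lim_{n\to\infty}\ \sup_{y\in\mathsf X}\big|f_{\boldsymbol s_n}(y)-\hat f(y)^n\big|=0.$$

*These hypotheses hold with $q=2$ under A.1–A.3.*

**Corollary 1.** *If in addition $V(x)=(\lambda+o(1))\,d_M(x)^q$ as $d_M(x)\to0$, with $\lambda>0$, then*

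$$\lim_{n\to\infty}\ \sup_{y\in\mathsf X}\big|f_{\boldsymbol s_n}(y)-\exp\big(-n\lambda\,d_K(y)^q\big)\big|=0.$$

Hieu et al. (2025, Appendix C.2) speculate that, with several modes, the limit should be a function of the distance to the expected value. With $q=2$, Corollary 1 proves a version of this, which involves the squared distance to the closed convex hull of the modes.

As a special case, let $f$ verify A.1 on a Hilbert space and have a single mode $a$. Suppose that $f$ is $C^2$ near $a$ and that $\bar{\mathcal I}=V''(a)$ is coercive. Applying the corollary in the norm defined by $\bar{\mathcal I}$ shows that the possibility function of $\sqrt n(\boldsymbol s_n-a)$ converges uniformly to $t\mapsto\exp(-\frac12\langle\bar{\mathcal I}t,t\rangle)$.

## 5 CONCLUSION

For orders of flatness $q>1$, vector balancing at rate $n^{1-1/q}$ is exactly what the possibilistic LLN requires on the classes of Theorems 1 and 2. Possibility functions verifying A.1–A.3 provide this balancing themselves, and so obey both the LLN and its central limit refinement. Our necessary conditions concern classes of possibility functions. A criterion for an individual function, and the endpoint $q=1$, are not addressed here.

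# Supplementary Material

## A PRELIMINARY LEMMAS

Under A.1, the sets $\{V\le B\}$ are bounded, and

$$c_\eta=\min\big(1,\ \inf\{V(x):d_M(x)\ge\eta\}\big)>0\quad\text{for all }\eta>0.$$

**Lemma 1.** *(a) Under A.1, $f_{\boldsymbol s_n}\to0$ uniformly on $\{d_K\ge\delta\}$ for each $\delta>0$.*

*(b) If $V\ge\omega(d_M)$ with $\omega$ convex and non-decreasing, then $V_n(y)\ge n\,\omega(d_{M(n)}(y))$ for all $y$.*

*Proof.* If $y$ is the average of $x_1,\dots,x_n$, then

$$d_K(y)\le d_{M(n)}(y)\le\frac1n\sum_i d_M(x_i).$$

Jensen's inequality gives (b).

For (a), fix $B$ and let $R$ bound $d_M$ on $\{V\le B\}$. If $\sum_iV(x_i)\le B$, then at most $B/c_{\delta/2}$ of the points have $d_M(x_i)\ge\delta/2$. Hence $d_K(y)\le\delta/2+RB/(nc_{\delta/2})$, which is less than $\delta$ for large $n$. For such $n$, we have $V_n\ge B$ on $\{d_K\ge\delta\}$. □

**Lemma 2 (Halving).** *Let $S$ be bounded, let $\mu$ be a finitely supported probability on $S$ with mean $z$, let $\varphi:S\to\mathbb R$, and let $\kappa>0$. There are $x_1,\dots,x_n\in S$ with*

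$$\Big\|z-\frac1n\sum_ix_i\Big\|\le\varepsilon_n(S)+\kappa,\qquad\frac1n\sum_i\varphi(x_i)\le\int\varphi\,\mathrm d\mu+\kappa.$$

*In particular, $d_{S(n)}\le\varepsilon_n(S)$ on the closed convex hull of $S$.*

*Proof.* Approximate the weights of $\mu$ by multiples of $1/(2^\ell n)$, with $\ell$ large. This gives a list of $2^\ell n$ points whose average is within $\kappa$ of $z$, and on which the average of $\varphi$ is within $\kappa$ of $\int\varphi\,\mathrm d\mu$.

Given a list $a_1,a_1',\dots,a_m,a_m'$, choose signs with $\|\sum\xi_i(a_i-a_i')\|\le\beta_m(S)$. The signs split the list into two halves, each containing one point of each pair. The average of either half is within $\beta_m(S)/(2m)$ of the average of the list. Keep the half on which the average of $\varphi$ is smaller, and repeat until $n$ points remain. The errors add up to at most $\varepsilon_n(S)$. □

**Lemma 3.** *If $S$ is covered by $N$ balls of radius $\eta$, then*

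$$\beta_n(S)\le4\eta\,b_n(\mathsf X)+N^2\operatorname{diam}(S).$$

*Consequently, if $b_n(\mathsf X)=O(n^{1-1/q})$ with $q>1$, then $\beta_n(S)=o(n^{1-1/q})$ for every compact $S$.*

*Proof.* Assign each point of $S$ to a ball containing it, so that the pairs $(a_i,a_i')$ fall into $N^2$ classes. Match indices within each class, which leaves at most $N^2$ of them unmatched. For matched indices $i,j$, the vector $(a_i-a_i')-(a_j-a_j')$ has norm at most $4\eta$. Balance these vectors, and give arbitrary signs to the unmatched indices. For the last statement, let $n\to\infty$ and then $\eta\to0$. □

**Lemma 4.** *Under A.1–A.3, condition (3) holds with $q=2$, and $b_n(\mathsf X)=O(\sqrt n)$.*

*Proof.* Near each mode, $V'=-f'/f$ is Lipschitz. By compactness, there are $\delta,L_0>0$ such that $V'$ exists and is $L_0$-Lipschitz on the ball of radius $5\delta$ around any $a\in M$. Moreover $V'(a)=0$.

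Let $\|x-a\|\le2\delta$ and $g=\|V'(x)\|$, so that $g\le2\delta L_0$. For any unit vector $v$,

$$0\le V\Big(x-\frac g{L_0}v\Big)\le V(x)-\frac g{L_0}V'(x)v+\frac{g^2}{2L_0}.$$

Optimising over $v$ gives

$$\|V'(x)\|^2\le2L_0V(x).\tag{4}$$

Hence $\sqrt{V+\kappa}$ is $\sqrt{L_0/2}$-Lipschitz on the closed ball of radius $2\delta$ around $a$, for every $\kappa>0$. Letting $\kappa\to0$ gives (3).

Now let $\|v_1\|,\dots,\|v_n\|\le1$, and set $t=\min(\delta,\sqrt{c_\delta/L_0})/\sqrt n$. Start from $z_0\in M$. As long as $d_M(z_{k-1})<\delta$, set $z_k=z_{k-1}+t\xi_kv_k$, with the sign chosen so that $\xi_kV'(z_{k-1})v_k\le0$. Then

$$V(z_k)\le V(z_{k-1})+L_0t^2/2.$$

By induction, $V(z_k)\le kL_0t^2/2<c_\delta$, and hence $d_M(z_k)<\delta$, for all $k\le n$. It follows that $t\|\sum_k\xi_kv_k\|=\|z_n-z_0\|\le\operatorname{diam}(M)+\delta$. □

## B LAW OF LARGE NUMBERS

### B.1 PROOF OF THEOREM 1: SUFFICIENCY

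Let $y\in K$ and $r>\varepsilon_n(M)$. By Lemma 2, $y=n^{-1}\sum_i(a_i+h)$ with $a_i\in M$ and $\|h\|\le r$. Since $1-\prod p_i\le\sum(1-p_i)$ for $p_i\in[0,1]$, we obtain (2).

Take $r=\varepsilon_n(M)+1/n$, and note that $\varepsilon_n(M)\le\varepsilon_n(A)$. If $\beta_n(A)=O(n^{1-1/q})$, then $r=O(n^{-1/q})$, and the right-hand side of (2) is $n\,o(r^q)=o(1)$. If $\beta_n(A)=o(n^{1-1/q})$ and $1-f=O(d_M^q)$, it is $n\,O(r^q)=o(1)$. Lemma 1(a) deals with the complement of $K$. □

### B.2 PROOF OF THEOREM 1: NECESSITY

Fix $q>1$. We first replace the failure of balancing by a property that survives finite partitions.

**Definition 2.** A bounded set $S$ is *rich* if there is an integer $C\ge1$ with the following property. For every $\Lambda>0$, there are an integer $m\ge1$ and a non-empty $F\subseteq S$ with $|F|\le Cm$, such that $\operatorname{Conv}(F)$ cannot be covered by $2^m$ closed balls of radius $\Lambda m^{-1/q}$.

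**Lemma 5.** *If a non-empty bounded set $S$ is not rich, then $\beta_n(S)=O(n^{1-1/q})$.*

*Proof.* Since $S$ is not rich, there is $\Lambda$ such that the covering exists for all $m$ and all $F\subseteq S$ with $|F|\le8m$. Let $n\ge8$ and $m=\lceil n/4\rceil\le3n/8$. Given pairs $(a_i,a_i')_{i\le n}$ in $S$, let $F$ be the set of their entries, so that $|F|\le8m$.

Each of the $2^n$ ways of selecting one point per pair has its average in $\operatorname{Conv}(F)$. Hence at least $2^{5n/8}$ selections have their averages in the same ball of the covering. A Hamming ball of radius $n/8$ has at most $2^{nH(1/8)}<2^{0.55n}$ elements, where $H$ is the binary entropy. Two of these selections therefore differ on a set $I$ of more than $n/8$ indices. Subtracting them gives signs with

$$\Big\|\sum_{i\in I}\xi_i(a_i-a_i')\Big\|\le2n\Lambda m^{-1/q}\le8\Lambda n^{1-1/q}.$$

Balancing the remaining pairs separately, we find

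$$\beta_n(S)\le8\Lambda n^{1-1/q}+\beta_{\lfloor7n/8\rfloor}(S).$$

Iterating this inequality gives a convergent geometric series, because $q>1$. □

**Lemma 6.** *If a finite union of bounded sets is rich, then one of them is rich.*

*Proof.* It suffices to show that $S=S_1\cup S_2$ is not rich when $S_1$ and $S_2$ are not. Let $D=\operatorname{diam}(S)$ and fix $C$. Choose $\Lambda$ such that the coverings of Definition 2 always exist for $S_1$ and $S_2$ with the constant $5C$.

Let $m\ge3$, let $k=\lfloor m/3\rfloor\ge m/5$, and let $F\subseteq S$ with $|F|\le Cm\le5Ck$. Each $\operatorname{Conv}(F\cap S_i)$ is covered by $2^k$ balls of radius $\Lambda k^{-1/q}$. If one of these two hulls is empty, the other covering already covers $\operatorname{Conv}(F)$.

Otherwise, any point of $\operatorname{Conv}(F)$ has the form $tu_1+(1-t)u_2$ with $u_i\in\operatorname{Conv}(F\cap S_i)$. Round $t$ to a grid of $2^k$ values, which moves the point by at most $D2^{-k}\le Dk^{-1/q}$. Then replace each $u_i$ by the centre of its ball.

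In both cases, $\operatorname{Conv}(F)$ is covered by $2^{3k}\le2^m$ balls of radius $5(\Lambda+D)m^{-1/q}$. For $m\le2$, one ball of this radius suffices. Since $C$ was arbitrary, $S$ is not rich. □

**Proposition 2.** *Let $A$ be closed and bounded, and suppose that $\beta_n(A)$ is not $O(n^{1-1/q})$. There are a non-empty closed set $M\subseteq A$, with closed convex hull $K$, and integers $n_j\ge j$ such that*

$$\big\{y\in K:\ d_{M(n_j)}(y)>4^jn_j^{-1/q}\text{ for infinitely many }j\big\}$$

*is a dense $G_\delta$ subset of $K$.*

*Proof.* Let $D=\operatorname{diam}(A)$. By Lemma 5, $A$ is rich. We construct rich sets $A=A_1\supseteq A_2\supseteq\cdots$ and finite sets $F_j\subseteq A_j$. We write $G_j=F_1\cup\dots\cup F_j$ and $G_0=\emptyset$.

**Step 1: construction.** Suppose that $A_j$ and $G_{j-1}$ are given, and let $C$ be the constant of Definition 2 for $A_j$. Choose $\theta\in(0,1)$ such that

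$$\big(e(C+2)/\theta\big)^\theta\le2.$$

For a value of $\Lambda$ to be fixed, Definition 2 provides $m$ and $F_j\subseteq A_j$. Put

$$r=\Lambda m^{-1/q},\qquad n_j=\lfloor\theta m\rfloor,\qquad\rho_j=2^{-j}r/4.$$

One ball of radius $D$ covers $\operatorname{Conv}(F_j)$, so $r<D$, that is, $m>(\Lambda/D)^q$. By taking $\Lambda$ large, we can therefore ensure that

$$m\ge|G_{j-1}|+1,\qquad n_j\ge\max(j,\theta m/2),\qquad\rho_j\ge4^jn_j^{-1/q}.$$

The last condition follows from the second once $\Lambda\ge4\cdot8^j(2/\theta)^{1/q}$.

Since $2^m$ balls of radius $r$ do not cover $\operatorname{Conv}(F_j)$, a greedy choice gives points $u_0,\dots,u_{2^m}$ of this hull at mutual distances greater than $r$. For each pair $k\ne l$, choose a linear functional of norm one that norms $u_k-u_l$. Let $p_j$ be the maximum of the absolute values of these functionals. It is a seminorm with

$$p_j\le\|\cdot\|,\qquad p_j(u_k-u_l)>r\quad(k\ne l).$$

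As $p_j$ involves finitely many functionals, the bounded set $A_j$ is a finite union of sets of $p_j$-diameter at most $\rho_j$. By Lemma 6, one of them is rich, and we call it $A_{j+1}$.

Finally, let $M$ be the closure of $\bigcup_jF_j$.

**Step 2: counting the averages.** Fix $j$ and keep the notation of stage $j$. Pick $a\in A_{j+1}$ and let $T=(G_j\cup\{a\})(n_j)$. Since $M\subseteq G_j\cup\overline{A_{j+1}}$, every point of $M(n_j)$ is within $p_j$-distance $\rho_j$ of $T$.

The set $G_j\cup\{a\}$ has at most $(C+1)m$ points. Counting multisets gives

$$|T|\le\binom{(C+2)m}{n_j}\le\Big(\frac{e(C+2)m}{n_j}\Big)^{n_j}\le\Big(\frac{e(C+2)}\theta\Big)^{\theta m}\le2^m,$$

where we used that $x\mapsto(eN/x)^x$ is increasing on $(0,N]$.

**Step 3: density.** Let $z\in K$. The $2^m+1$ points $y_k=(1-2^{-j})z+2^{-j}u_k$ lie in $K$, within distance $2^{-j}D$ of $z$. Their mutual $p_j$-distances exceed $2^{-j}r=4\rho_j$.

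Suppose that $d_{M(n_j)}(y_k)\le\rho_j$ for all $k$. Then each $y_k$ is within $p_j$-distance $2\rho_j$ of a point of $T$, and two of them share the same point, which is a contradiction. Hence the relatively open set

$$O_j=\{y\in K:d_{M(n_j)}(y)>4^jn_j^{-1/q}\}$$

comes within $2^{-j}D$ of every point of $K$. For each $J$, the set $\bigcup_{j\ge J}O_j$ is thus open and dense in the complete metric space $K$. Baire's theorem concludes the proof. □

*Proof of Theorem 1(ii).* With $M$ and $n_j$ as in Proposition 2, define

$$\omega(t)=\sum_{j\ge1}2^{-j}\big(t-n_j^{-1/q}\big)_+^q,\qquad f=\exp(-\omega(d_M)).$$

The function $\omega$ is continuous, convex, non-decreasing and unbounded. It vanishes only at 0, because $n_j\to\infty$. Moreover,

$$\frac{\omega(t)}{t^q}\le\sum_{j:\ n_j^{-1/q}<t}2^{-j}\longrightarrow0\quad\text{as }t\to0.$$

So $f$ is continuous, has $M$ as its set of modes, and belongs to the class. For $y\in O_j$, Lemma 1(b) gives $V_{n_j}(y)\ge2^{-j}(4^j-1)^q$, which tends to infinity with $j$. Hence $\liminf_nf_{\boldsymbol s_n}(y)=0$ whenever $y$ lies in infinitely many $O_j$. □

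### B.3 PROOF OF THEOREM 2

**(i) implies (ii).** By Lemma 1(a), we only need to consider $y\in K$. The set $K$ is compact, being the closed convex hull of a compact subset of a Banach space. We use two classical facts (Phelps, 2001). By Milman's theorem, the extreme points of $K$ lie in $M$. By Choquet's theorem, $y$ is the mean of a Borel probability $\mu$ carried by these extreme points.

For an integer $L$, let

$$M_L=\{a\in M:\ 1-f(a+h)\le L\|h\|^q\text{ for all }h\in\mathsf X\}.$$

Since $1-f\le1$, the hypothesis places every extreme point in some $M_L$. We can therefore fix $L$ with $\mu(\overline{M_L})>0$.

Let $t=\mu(\overline{M_L})/2$, and let $u$ be the mean of the normalised restriction of $\mu$ to $\overline{M_L}$. Then $u$ lies in the closed convex hull of $M_L$, and $y=tu+(1-t)w$ for some $w\in K$. With $k=\lfloor tn\rfloor$, it follows that $ny=ku+(n-k)w_n$ for some $w_n\in K$.

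For large $n$, apply Lemma 2 to $u$ and to $w_n$. We obtain $a_1,\dots,a_k\in M_L$ and $a_{k+1},\dots,a_n\in M$ such that $v=ny-\sum_ia_i$ satisfies

$$\|v\|\le k\,\varepsilon_k(M)+(n-k)\,\varepsilon_{n-k}(M)+1=o(n^{1-1/q}),$$

where the last step uses Lemma 3. Adding $v/k$ to each of $a_1,\dots,a_k$ gives $n$ points with average $y$. Hence

$$1-f_{\boldsymbol s_n}(y)\le Lk^{1-q}\|v\|^q\longrightarrow0.$$

**(ii) implies (iii).** The function $\exp(-d_M^q)$ verifies the hypotheses of (ii).

**(iii) implies (i).** Suppose that (i) fails. For each $j$, there are $m_j$ vectors $v_{j,i}$ in the unit ball whose signed sums all have norm at least $j^2m_j^{1-1/q}$. The set

$$A=\{0\}\cup\{v_{j,i}/j:\ j\ge1,\ i\le m_j\}$$

is compact, and $\beta_{m_j}(A)\ge j\,m_j^{1-1/q}$. Proposition 2 gives a compact $M\subseteq A$ and a point $y\in K$ with $\limsup_nn\,d_{M(n)}(y)^q=\infty$. By Lemma 1(b), the LLN for $\exp(-d_M^q)$ fails at $y$. □

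### B.4 PROOF OF THEOREM 3

By Lemma 4, (3) holds with $q=2$. Applying it at a nearest mode gives $1-f\le V\le L^2d_M^2$ on $U_\delta$. Lemmas 3 and 4 give $\beta_n(M)=o(\sqrt n)$. The last statement of Theorem 1, with $A=M$ and $q=2$, yields the uniform LLN. □

## C CENTRAL LIMIT THEOREM

### C.1 PROOF OF THEOREM 4

The last sentence of the theorem is Lemma 4. For the rest, we may assume that $\delta\le1/2$. By (3), $V$ is finite on $U_\delta$. Minkowski's inequality gives, for $x_1,\dots,x_n\in U_\delta$ and $\|h\|\le\delta$,

$$\Big(\sum_iV(x_i+h)\Big)^{1/q}\le\Big(\sum_iV(x_i)\Big)^{1/q}+Ln^{1/q}\|h\|.\tag{5}$$

Fix $B>0$ and a mode $a$. All error terms below are uniform in $y$.

**Case 1: $V_n(y)\le B$.** Choose points $x_i$ with average $y$ and $\sum_iV(x_i)\le V_n(y)+1/n$. They lie in the bounded set $\{V\le B+1\}$, and at most $(B+1)/c_\delta$ of them lie outside $U_\delta$. Replacing these by $a$ does not increase the sum and moves the average by $O(1/n)$.

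For large $n$, a common translation $h$ with $\|h\|=O(1/n)$ restores the average and keeps all points in $U_1$. By (5) and the definition of $W$, and since $q>1$,

$$nW(y)\le V_n(y)+o(1).$$

**Case 2: $nW(y)\le B$.** Choose a finitely supported probability $\mu$ on $U_1$ with mean $y$ and $n\int V\,\mathrm d\mu\le nW(y)+1/n$. Fix $\eta\in(0,\delta]$. The mass of $\mu$ outside $U_\eta$ is at most $(B+1)/(nc_\eta)$. Moving this mass to $a$ does not increase $\int V\,\mathrm d\mu$ and moves the mean by $O_\eta(1/n)$.

By A.2, finitely many balls of radius $2\eta$ cover $U_\eta$. Lemma 3 then gives

$$\varepsilon_n(U_\eta)\le C\eta\,n^{-1/q}+O_\eta(1/n),$$

with $C$ independent of $\eta$. Apply Lemma 2 to the modified measure, with $S=U_\eta$, $\varphi=V$ and $\kappa=n^{-2}$. We obtain $x_1,\dots,x_n\in U_\eta$ with $\sum_iV(x_i)\le nW(y)+2/n$, such that $h=y-n^{-1}\sum_ix_i$ has norm at most $C\eta n^{-1/q}+O_\eta(1/n)$. For large $n$, (5) yields

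$$V_n(y)^{1/q}\le\big(nW(y)+2/n\big)^{1/q}+LC\eta+O_\eta(n^{1/q-1}).$$

Since $\eta$ is arbitrary, $V_n(y)\le nW(y)+o(1)$.

Together, the two cases show that $|V_n(y)-nW(y)|=o(1)$ whenever the smaller of the two quantities is at most $B$. Otherwise, $f_{\boldsymbol s_n}(y)$ and $\hat f(y)^n$ are both at most $e^{-B}$. Letting $n\to\infty$ and then $B\to\infty$ completes the proof. □

### C.2 PROOF OF COROLLARY 1

Fix $0<\lambda_-<\lambda<\lambda_+$, and choose $\eta\in(0,1]$ such that $\lambda_-d_M^q\le V\le\lambda_+d_M^q$ on $U_\eta$.

If $d_K(y)<\eta$, then $y$ is a convex combination of points $a_i+h$, with $a_i\in M$ and $\|h\|<\eta$ arbitrarily close to $d_K(y)$. Hence $W(y)\le\lambda_+d_K(y)^q$.

For the lower bound, choose $\tau\in(0,\eta)$ with $q\lambda_-\tau^{q-1}\le c_\eta$. Let $g(t)=\lambda_-t^q$ on $[0,\tau]$, and extend $g$ by its tangent beyond $\tau$. Then $g(t)\le\min(\lambda_-t^q,c_\eta)$ on $[0,1]$, so $g(d_K)\le g(d_M)\le V$ on $U_1$. As $g(d_K)$ is convex, it follows that $W\ge g(d_K)$.

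Thus $\lambda_-d_K^q\le W\le\lambda_+d_K^q$ on $\{d_K\le\tau\}$. Outside this set, both $\hat f^n$ and $\exp(-n\lambda d_K^q)$ tend to 0 uniformly. Finally, $\sup_{s\ge0}(e^{-\lambda_-s}-e^{-\lambda_+s})\to0$ as $\lambda_\pm\to\lambda$, and the result follows from Theorem 4. □

## D PROOF OF PROPOSITION 1 (SHARPNESS)

**Part (i).** A closed, bounded, non-compact set contains a sequence $a_k$ converging weakly to some $y$, such that $u_k=a_k-y$ has norm at least some $c>0$. After passing to a subsequence, we may assume that $\sum_{k\ne l}|\langle u_k,u_l\rangle|\le c^2/2$. For all finitely supported real sequences $(m_k)$, this gives

$$\Big\|\sum_km_ku_k\Big\|^2\ge\frac{c^2}2\sum_km_k^2.$$

The set $M=\{a_k:k\ge1\}$ is therefore uniformly separated, so $f=\exp(-d_M^2)$ verifies A.1 and A.3. We have $y\in K$, because closed convex sets are weakly closed.

For non-negative integers $m_k$ with sum $n$, we have $\sum_km_k^2\ge n$. Hence $d_{M(n)}(y)^2\ge c^2/(2n)$, and Lemma 1(b) gives $f_{\boldsymbol s_n}(y)\le e^{-c^2/2}$ for all $n$.

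**Part (ii).** Let $\omega(t)=\int_0^t\sigma$. This function is convex, and $\omega(t)/t^2\to\infty$ as $t\to0$.

*The set of modes.* Let $(e_i)$ be the standard basis, and let $I_1,I_2,\dots$ be disjoint sets of indices, of finite sizes $N_j$ to be chosen. Define

$$M=\{0\}\cup\{2^{-j}e_i:\ j\ge1,\ i\in I_j\},\qquad y=\sum_{j\ge1}\frac{4^{-j}}{N_j}\sum_{i\in I_j}e_i,\qquad n_j=2^{j-1}N_j.$$

The set $M$ is compact and $y\in K$. The coordinates of $n_jy$ in $I_j$ equal $2^{-j-1}$, whereas those of any sum of points of $M$ belong to $2^{-j}\mathbb Z$. Therefore

$$d_{M(n_j)}(y)\ge\frac{2^{-j-1}\sqrt{N_j}}{n_j}=2^{-(3j+1)/2}\,n_j^{-1/2}.$$

Choose $N_j$ so large that $n_j\,\omega\big(2^{-(3j+1)/2}n_j^{-1/2}\big)\ge j$. By Lemma 1(b), the LLN fails at $y$ for any $f$ with set of modes $M$ and $V\ge\omega(d_M)$.

*A smooth function with these modes.* Following Lasry and Lions (1986), let

$$w(x)=\sup_z\big\{d_M(z)^2-2\|x-z\|^2\big\}.$$

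Taking $z=x$ gives $w\ge d_M^2$, and the inequality $d_M(z)\le d_M(x)+\|x-z\|$ gives $w\le2d_M^2$. The function $w+2\|\cdot\|^2$ is a supremum of affine functions and is locally bounded, so it is convex and continuous. The function

$$w(x)-2\|x\|^2=\sup_z\big\{\big(d_M(z)^2-\|z\|^2\big)-\|z-2x\|^2\big\}$$

is concave, because the expression in braces is jointly concave in $(x,z)$. A continuous function on a Hilbert space with these two properties has a Lipschitz gradient (Lasry and Lions, 1986).

As in (4), there is then $C_1\ge1$ such that $s=\sqrt w$ is $C_1$-Lipschitz and $u=\nabla w/(2s)$ has norm at most $C_1$ outside $M$. Set $V=\omega(s)$. Then $V\ge\omega(d_M)$, the set of modes of $f=e^{-V}$ is $M$, and A.1 and A.2 hold. We have $\nabla V=\sigma(s)u$ outside $M$, and $\nabla V=0$ on $M$ because $V=o(d_M)$.

It remains to bound the modulus of continuity of $\nabla V$. Let $t=\|x-x'\|$ and assume that $s(x)\ge s(x')$. If $s(x)\le C_1t$, both gradients have norm at most $C_1\sigma(C_1t)\le C_1^2\sigma(t)$. Otherwise $s(x')>0$ and

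$$\|u(x)-u(x')\|\le\frac{\|\nabla w(x)-\nabla w(x')\|}{2s(x)}+\|u(x')\|\,\frac{s(x)-s(x')}{s(x)}\le\frac{C_2t}{s(x)}$$

for a constant $C_2$. The concavity of $\sigma$ then gives

$$\|\nabla V(x)-\nabla V(x')\|\le C_2t\,\frac{\sigma(s(x))}{s(x)}+C_1\sigma\big(s(x)-s(x')\big)\le(C_2+C_1^2)\,\sigma(t).$$

This proves the required bound. □
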